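# Hidden solutions in graphical games: entropy and a first-order transition at large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large random game on a regular graph of fixed degree typically has no pure Nash equilibrium, but one can be hidden in it by swapping at most two payoffs per player. We ask whether this solution stays hidden among the equilibria that it creates. We consider binary strategies and independent uniform payoffs on a random $K$-regular graph, with $K$ large and fixed and the number of players tending to infinity. With $\kappa=K4^{-K}/2$, we prove that the entropy per player of pure $\epsilon$-equilibria is $\max\{\kappa\ln2,\ \ln(1+2\epsilon-\epsilon^2)+\kappa/2\}$, up to a factor that tends to one with $K$. The branches cross at $\epsilon^*\simeq(2\ln2-1)K4^{-K}/8$. Outside a window of vanishing relative width around this value, a typical equilibrium almost coincides with the hidden solution for smaller $\epsilon$, and is almost orthogonal to it for larger $\epsilon$. Exact equilibria therefore reveal the hidden solution. Yet no algorithm of bounded radius can guess it appreciably better than chance.

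## I. Introduction

Graphical games describe populations in which each agent responds to a few neighbors [1]. Their pure Nash equilibria solve a constraint satisfaction problem with one variable and one constraint per player. For independent payoffs this problem is critical: the average number of solutions is one on every graph. On large regular graphs of fixed degree, however, there is typically no solution at all [2].

In statistical physics and computer science, the usual way to obtain satisfiable random instances is to plant a solution. The first thing to understand about such an ensemble is whether the planted configuration stands out or is lost among the other solutions [3,4].

Ramezanpour, Realpe-Gomez and Zecchina [5] introduced a planted ensemble of graphical games and studied it by the cavity method. They observed that hiding one equilibrium produces exponentially many, because some pairs of neighbors can change strategy together. They also computed numerically the entropy of $\epsilon$-equilibria. In their experiments at small degree, typical equilibria were easy to find by message passing.

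Here we ask whether the equilibria of this ensemble remember the hidden solution, and we answer the question for large degree. Two families compete. The pair flips generate a cluster around the hidden solution, of entropy $\kappa\ln2$. Planting also correlates the payoff tables of neighbors, and this raises the entropy available to unrelated profiles by $\kappa/2$. Since $\ln2>1/2$, the cluster wins for exact equilibria. A tolerance of order $K4^{-K}$ reverses the outcome, and the typical overlap jumps from nearly one to nearly zero. All statements are proved, without use of the cavity approximation.

Section II contains related works and definitions. Section III states the result on the entropy and the transition, and the steps that lead to it. Section IV treats local algorithms, and Section V concludes. The proofs are in the appendix.

## II. Related works and definitions

Daskalakis, Dimakis and Mossel [2] proved non-existence of equilibria at bounded degree and a Poisson law under logarithmic expansion. Pradelski and Tarbush [6] treated $\epsilon$-equilibria under logarithmic expansion. Both works concern games without a hidden solution.

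Bethe formulas have been proved for planted factor graphs with randomly attached constraints, under positivity and convexity assumptions [7]. They do not apply here. Our constraints are hard, and each edge of the graph creates a cycle of length four in the factor graph. Both terms of order $\kappa$ come from these edges.

At $\epsilon=0$ the equilibria are preimages under a variant of Goldreich's function [8]. For that function, Cook et al. [9] bounded the expected number of preimages on random bipartite graphs. An all-or-nothing transition was proved for sparse regression in [10], by a conditional second moment method that we also use. We know of no earlier asymptotic determination of the entropy or the overlap in the ensemble of [5].

Let $\mathcal G$ be a uniformly random $K$-regular graph on $N$ players, with strategies $\sigma_i=\pm1$. The payoffs $M_i(\sigma_i|\sigma_{\partial i})$ are independent and uniform in $[0,1]$. Fix $\epsilon\in[0,1)$. For a configuration $\tau$ of the neighbors of $i$, let $a_i(\tau)$ be the sign of $M_i(+1|\tau)-M_i(-1|\tau)$ if this difference exceeds $\epsilon$ in modulus, and zero otherwise. We call $a_i$ the *table* of $i$. A profile is an $\epsilon$-equilibrium, or simply an equilibrium, when $\sigma_ia_i(\sigma_{\partial i})\ge0$ for all $i$. Put

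$$
q=2\epsilon-\epsilon^2,\qquad \rho=\frac{1+q}{2},\qquad p=\frac q\rho,\qquad s_a=\ln(1+q),\qquad \kappa=\frac K2\,4^{-K}.
$$

An entry vanishes with probability $q$ and admits a given strategy with probability $\rho$. Thus $s_a$ is the annealed entropy, and $q\ln2\le s_a\le q$. We denote this law of the tables by $\mathbb P_0$.

Now draw a uniform profile $\sigma^*$, and call $a_i(\sigma^*_{\partial i})$ the *planted entry* of $i$. There are two ways to make $\sigma^*$ a solution.

- In the **hidden ensemble** of [5], the two payoffs $M_i(\pm1|\sigma^*_{\partial i})$ are swapped whenever $\sigma_i^*$ is not the best response. The planted entry is then $0$ with probability $q$, and $\sigma_i^*$ otherwise.
- In the auxiliary **conditioned ensemble**, the payoffs are conditioned on $\sigma^*$ being an $\epsilon$-equilibrium. The planted entry is then $0$ with probability $p$, and $\sigma_i^*$ otherwise.

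In both ensembles the entries are independent given $\sigma^*$, and the non-planted entries keep their law. We write $Z$ and $\hat Z$ for the respective numbers of equilibria. The overlap of a profile with $\sigma^*$ is $R=N^{-1}\sum_i\sigma_i\sigma_i^*$.

Throughout, $N\to\infty$ at fixed $K$ and $\epsilon$, and "w.h.p." refers to this limit. The symbol $o_K(x)$ denotes a quantity whose ratio to $x$ vanishes as $K\to\infty$, uniformly in $\epsilon$. The letter $\eta$ stands for any quantity $o_K(\kappa+q)$. Inequalities are asserted for $K$ large, and then $N$ large.

## III. Graphical games with a hidden solution

### A. Rigorous results

**Theorem (1).** For every $\delta\in(0,0.1)$ there is $K_0$ such that, for all $K\ge K_0$ and $\epsilon\in[0,1)$, the following hold w.h.p. in the hidden ensemble.

(a) The entropy satisfies $(1-\delta)s\le N^{-1}\ln Z\le(1+\delta)s$, where

$$
s=\max\{\kappa\ln2,\ s_a+\kappa/2\}.
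$$

(b) If $s_a\le(\ln2-\frac12-\delta)\kappa$, all but an exponentially small fraction of the equilibria differ from $\sigma^*$ on between $(1-\delta)\kappa N$ and $(1+\delta)\kappa N$ players.

(c) If $s_a\ge(\ln2-\frac12+\delta)\kappa$, all but an exponentially small fraction of the equilibria have $|R|\le\delta$.

(d) If $s_a\le\kappa$, every equilibrium either differs from $\sigma^*$ on at most $3\kappa N$ players or has $|R|\le\delta$.

Since $s_a\simeq2\epsilon$ for small $\epsilon$, the transition is located at

$$
\epsilon^*=(1+o_K(1))\,\frac{2\ln2-1}{8}\,K4^{-K}.
$$

Part (d) shows that intermediate overlaps are absent across the transition. At $\epsilon=0$, part (b) gives a way to recover almost all of $\sigma^*$: list the equilibria and draw one uniformly.

We first count equilibria in the conditioned ensemble and return to the hidden one in Section III E.

### B. Annealed bounds

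Let $\sigma^S$ be $\sigma^*$ reversed on the set $S$. Let $\Gamma(S)$ be the set of players with a neighbor in $S$, and put $\iota(S)=|S\setminus\Gamma(S)|$. Players outside $\Gamma(S)$ are called *screened*, because they still read their planted entry. In the conditioned ensemble,

$$
\mathbb P(\sigma^S\text{ is an equilibrium})=\rho^{|\Gamma(S)|}\,p^{\iota(S)}. \tag{1}
$$

For $\epsilon=0$ this is the pair computation of [2].

Set $\alpha=K^{-22}$. We call $S$ *near* if $|S|\le\alpha N$, *far* if $|S|\ge N/3$, and *intermediate* otherwise. Accordingly, $\hat Z=\hat Z_{\rm near}+\hat Z_{\rm int}+\hat Z_{\rm far}$.

**Lemma (1).** W.h.p. the graph has the following properties.

(i) It has at most $\sqrt N$ triangles, and all adjacency eigenvalues but the top one have modulus at most $2\sqrt K$.

(ii) Every near set satisfies $|\Gamma(S)|\ge0.9K|S|$.

(iii) Every set satisfies $|\Gamma(S)|\ge\gamma(S):=\min\{K|S|,100N\}/104$. For a far set, at most $12N/K$ players are screened.

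For the rest of Section III we fix such a graph. A *piece* is a nonempty near set that becomes connected when players at distance at most two are joined. Each near set splits uniquely into pieces at mutual distance at least three.

**Lemma (2).** For $0\le y,z\le K^2$, let $\omega(S)=y^{\iota(S)}z^{|S|-\iota(S)}2^{-|\Gamma(S)|}$, with $0^0=1$. The pieces that are not edges have total weight at most $N(2y2^{-K}+2^{-5K/2})$, and

$$
\sum_{S\text{ near}}\omega(S)\le\exp\big\{N\big(z^2\kappa+2y2^{-K}+2^{-5K/2}\big)\big\}.
$$

A sum over far sets can be reduced to a sum over near sets, which gives the next bound.

**Lemma (3).** For $0\le A,B\le K^2$,

$$
\Phi(A,B):=2^{-N}\sum_{S\text{ far}}A^{N-|\Gamma(S)|-\iota(S)}B^{\iota(S)}
\le3\exp\big\{N\big((A-1)^2\kappa+|A+B-2|\,2^{-K}+2^{-5K/2}\big)\big\}.
$$

Take $A=1/\rho$ and $B=p/\rho$, so that $0\le A-1\le1$ and $0\le A+B-2\le2q$. Equation (1) then gives

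$$
\mathbb E\hat Z_{\rm far}=e^{s_aN}\,\Phi(1/\rho,p/\rho)\le e^{(s_a+\kappa+\eta)N}. \tag{2}
$$

This does not settle even the case $\epsilon=0$, because $\kappa$ exceeds the cluster entropy $\kappa\ln2$.

### C. Equilibria close to the hidden solution

Call a piece $P$ *flippable* if $\sigma^P$ is an equilibrium. An edge is flippable with probability about $4^{-K}$ when $q$ is small, so about $\kappa N$ edges are flippable.

**Lemma (4).** In the conditioned ensemble, w.h.p. $\hat Z_{\rm near}\le e^{(\kappa\ln2+\eta)N}$. If $q\le K\kappa$, then w.h.p. also:

- there are $(1+o_K(1))\kappa N$ flippable edges;
- the sizes of all other flippable pieces add up to $o_K(\kappa)N$;
- at least $2^{(1-o_K(1))\kappa N}$ equilibria $\sigma^S$ have $\iota(S)=0$.

### D. Equilibria far from the hidden solution

To improve (2) we measure how much neighbors reciprocate. Define

$$
b_{ij}=2^{-K}\sum_\tau\tau_j\,a_i(\tau),\qquad Y=\sum_{(ij)\in\mathcal G}b_{ij}b_{ji}.
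$$

For small $q$, the mean of $Y$ is $0$ without planting, about $\kappa N$ with one planted solution, and at least about $2\kappa N$ with two distant ones. Its fluctuations are controlled as follows.

**Lemma (5).** Suppose that the entries are independent, lie in $[-1,1]$, and that each table has at most two entries of nonzero mean. Then

$$
\ln\mathbb E\,e^{\pm(Y-\mathbb EY)}\le\big(\tfrac12+o_K(1)\big)\kappa N.
$$

The value $Y\simeq\kappa N$ thus has probability at most about $e^{-\kappa N/2}$, both with no planted solution and with two. The first fact bounds $\hat Z$ from below. The second removes $\kappa/2$ from the exponent in (2). The two bounds meet.

**Lemma (6).** In the conditioned ensemble, w.h.p.

$$
\hat Z\ge e^{s_aN-\sqrt N},\qquad \hat Z\ge e^{(s_a+\kappa/2-\eta)N},
$$

$$
\hat Z_{\rm far}\le e^{(s_a+\kappa/2+\eta)N},\qquad \hat Z_{\rm int}\le e^{(25s_a/26-\alpha/2)N}.
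$$

Moreover, w.h.p. at most $e^{(s_a-\delta^2/3)N}$ far equilibria have $|R|>\delta$.

### E. From conditioning to swapping

Start from a conditioned game and replace each vanishing planted entry by $\sigma_i^*$, independently with probability $1-\rho$. Since $p\rho=q$, the resulting tables follow the hidden ensemble. This coupling creates no equilibrium. It preserves every equilibrium $\sigma^S$ with $\iota(S)=0$, because all screened players then play $\sigma_i^*$.

The coupling adds hard constraints, and a few of these could in principle destroy all far equilibria. The last lemma excludes this.

**Lemma (7).** If $s_a\ge(\ln2-\frac12+\delta)\kappa$, then w.h.p. at least $e^{-o_K(q)N}\hat Z$ equilibria $\sigma^S$ of the conditioned game have $\iota(S)=0$.

The proof uses a positive semidefinite kernel on the set of equilibria. We truncate it in degree so that its diagonal is negligible, in the spirit of the low-degree likelihood ratio [11].

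## IV. Local algorithms

Below $\epsilon^*$, drawing a typical equilibrium essentially means finding $\sigma^*$. This cannot be done locally. An *algorithm of radius $\ell$* produces a guess $\tilde\sigma_i$ from the graph, the payoffs of the players within distance $\ell$ of $i$, and independent randomness. Belief propagation and its reinforced version [5] are examples, when run for a fixed number of parallel sweeps from uninformed messages.

**Theorem (2).** Let $K\ge22$ and let $\ell$ be fixed. In the hidden ensemble, every algorithm of radius $\ell$ satisfies

$$
\limsup_{N\to\infty}\frac1N\sum_i\mathbb P(\tilde\sigma_i=\sigma_i^*)\le\frac12+(K+1)2^{-K/2}.
$$

The bound does not depend on $\ell$.

## V. Conclusion

For random regular graphs of large fixed degree, the hidden ensemble has the following properties.

(i) Its entropy of $\epsilon$-equilibria is, to leading order, the larger of two explicit branches.

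(ii) The branches exchange dominance at a tolerance of order $K4^{-K}$, where typical equilibria abruptly forget the hidden solution.

(iii) Below this tolerance the game determines almost all of the hidden solution, but algorithms of bounded radius cannot find it.

Our proofs do not cover the case $K=3$ simulated in [5], or equilibria weighted by their total payoff. They also leave open whether some far equilibria exist below $\epsilon^*$, and whether an efficient nonlocal algorithm can find $\sigma^*$.

## Appendix: More details on the lemmas and theorems

**On Lemma (1).** We use three standard facts for fixed $K\ge3$. The expected number of cycles of any fixed length is bounded, and the configuration model is simple with probability bounded away from zero [12]. For any $\xi>0$, w.h.p. all nontrivial eigenvalues have modulus at most $2\sqrt{K-1}+\xi$ [13]. These give (i).

For (ii), let $u\le K^{-20}N$ and $j=\lceil1.1u\rceil$. In the configuration model, the expected number of $u$-sets spanning at least $j$ edges is at most

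$$
\binom Nu\frac{(Ku)^{2j}}{2^jj!}\Big(\frac2{KN}\Big)^j\le\Big[e^{2.1}K^{1.1}(u/N)^{0.1}\Big]^u.
$$

The bracket is at most $1/2$ and tends to zero for fixed $u$, so w.h.p. no such set exists. A near set $S$ then touches at least $(K-1.1)|S|$ edges. They all lie in $S\cup\Gamma(S)$, which has at most $K^{-20}N$ vertices. Hence $1.1(|S|+|\Gamma(S)|)\ge(K-1.1)|S|$, which implies (ii).

For (iii) we use Tanner's argument [14]. Let $|S|=\theta N$, and let $d_i$ be the number of neighbors of $i$ in $S$. By Cauchy–Schwarz and (i),

$$
(K\theta N)^2\le|\Gamma(S)|\sum_id_i^2\le|\Gamma(S)|\,(K^2\theta^2+4K\theta)N.
$$

So $|\Gamma(S)|\ge NK\theta/(K\theta+4)$, and both claims follow. ∎

We record two counting bounds:

$$
\sum_{S\text{ intermediate}}2^{-\gamma(S)}\le e^{-\alpha N},\qquad\sum_{\alpha N<|S|\le12N/K}K^{2|S|}2^{-\gamma(S)}\le1. \tag{3}
$$

For $\alpha N<k\le100N/K$ we have $\binom NkK^{2k}2^{-Kk/104}\le(eK^22^{-K/104}/\alpha)^k\le e^{-2k}$. The remaining intermediate sets number at most $2^{0.92N}$, and each has $\gamma(S)\ge0.96N$. This proves (3).

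**On Lemma (2).** The weight $\omega$ is multiplicative over the pieces of a near set. The sum is therefore at most $\prod_P(1+\omega(P))\le\exp\sum_P\omega(P)$, where $P$ runs over all pieces. Their contributions are as follows.

- Single vertices contribute $Ny2^{-K}$.
- An edge in no triangle has $|\Gamma|=2K$, so edges contribute at most $z^2\kappa N+O(\sqrt N)$.
- Nonadjacent pairs contribute at most $NK^2y^22^{-1.8K}\le Ny2^{-K}$.
- There are at most $N(eK^2)^k$ pieces of size $k$, by the usual bound on connected sets in a graph of degree at most $K^2$. By Lemma (1)(ii) they contribute at most $N(eK^42^{-0.9K})^k$. The sum over $k\ge3$ is at most $\frac12N2^{-5K/2}$.

Adding these gives both claims. ∎

**On Lemma (3).** Let $\langle\cdot\rangle$ be the average over a uniform subset $S$. Put $\psi_i=0$ for $i\in\Gamma(S)$. For screened $i$, put $\psi_i=A-1$ if $i\notin S$ and $\psi_i=B-1$ if $i\in S$. Then $|\psi_i|\le K^2$, and

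$$
\Phi(A,B)=\Big\langle\mathbf 1_{\rm far}\prod_i(1+\psi_i)\Big\rangle=\sum_T\Big\langle\mathbf 1_{\rm far}\prod_{i\in T}\psi_i\Big\rangle .
$$

The product over $T$ vanishes unless all of $T$ is screened, that is, unless $S\cap\Gamma(T)=\emptyset$. By Lemma (1)(iii), all terms with $|T|>12N/K$ are zero. Each other term with $|T|>\alpha N$ is at most $K^{2|T|}2^{-|\Gamma(T)|}$, and these add up to at most one by (3).

For near $T$ we drop the indicator. Hoeffding's inequality gives $\langle1-\mathbf 1_{\rm far}\rangle\le e^{-N/18}$, so the total error is at most $(eK^2/\alpha)^{\alpha N}e^{-N/18}\le1$.

Given $S\cap\Gamma(T)=\emptyset$, the vertices of $T\cap\Gamma(T)$ lie outside $S$. The other vertices of $T$ belong to $S$ independently with probability $1/2$. Hence

$$
\Big\langle\prod_{i\in T}\psi_i\Big\rangle=2^{-|\Gamma(T)|}(A-1)^{|T|-\iota(T)}\Big(\frac{A+B-2}2\Big)^{\iota(T)}.
$$

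Now apply Lemma (2) with $z=|A-1|$ and $y=|A+B-2|/2$. ∎

**On Lemma (4).** If $q\le K^{-2}$, then $(1+q)^K\le2$ and $p\le2q$. So the probability (1) is at most $\omega(S)$ with $z=2$ and $y=4q$.

Suppose first that $q>K\kappa$. If $q\le K^{-2}$, Lemma (2) gives $\mathbb E\hat Z_{\rm near}\le e^{o_K(q)N}$. If $q>K^{-2}$, the same bound holds because there are at most $(e/\alpha)^{\alpha N}$ near sets. Markov's inequality settles this case.

Now let $q\le K\kappa$. We compute three expectations.

1. An edge in no triangle is flippable with probability $\rho^{2K}=(1+o_K(1))4^{-K}$. The mean number of flippable edges is thus $(1+o_K(1))\kappa N$.

2. Using $|P|\le2^{|P|}$ and Lemma (2) with $z=4$, $y=8q$, the mean total size of the other flippable pieces is $o_K(\kappa)N$.

3. Let $e$ be an edge in no triangle. For each $i\in e$ and $k\in\partial i$, flipping $e$ constrains the entry of $k$ at $\sigma^*_{\partial k}$ with $i$ reversed. These entries are not planted, and they are distinct for distinct pairs $(i,k)$. Two such edges have at least three endpoints, so both are flippable with probability at most $\rho^{3K}$. The mean number of pairs of flippable edges within distance two is therefore $O(K^48^{-K})N=o_K(\kappa)N$.

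When restricted to pieces of size at most $k_0$, each count is a sum of bounded terms with bounded range of dependence. Its variance is $O(N)$. Larger pieces have mean total size at most $N\sum_{k>k_0}(eK^42^{-0.9K})^k$. Chebyshev's and Markov's inequalities, followed by $k_0\to\infty$, show that all three estimates hold w.h.p.

The set $\{i\}\cup\partial i$ meets at most one of any family of pieces at mutual distance at least three. So a union of such pieces gives an equilibrium exactly when each piece is flippable. Consequently $\log_2\hat Z_{\rm near}$ is at most the number of flippable pieces.

Finally, delete one edge from each pair counted in item 3. This leaves $(1-o_K(1))\kappa N$ flippable edges at mutual distance at least three. Every union of them gives an equilibrium with $\iota=0$. ∎

**On Lemma (5).** We use a Gaussian comparison, as in the proof of the Hanson–Wright inequality [15]. The function $Y$ is affine in each single entry. By Hoeffding's lemma, replacing one entry by an independent Gaussian with the same mean and variance one cannot decrease $\mathbb Ee^{\pm Y}$.

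Replace all entries in turn. The functions $\tau\mapsto\tau_j$ are orthogonal, so the $b_{ij}$ become independent Gaussians of variance $v=2^{-K}$. Their means satisfy $|\mu_{ij}|\le2v$. For each edge, Gaussian integration gives

$$
\begin{aligned}
\ln\mathbb Ee^{\pm b_{ij}b_{ji}}&=-\frac12\ln(1-v^2)+\frac{\pm\mu_{ij}\mu_{ji}+v(\mu_{ij}^2+\mu_{ji}^2)/2}{1-v^2}\\
&=\pm\mu_{ij}\mu_{ji}+\frac{v^2}2+O(v^3).
\end{aligned}
$$

Summing over the $NK/2$ edges proves the lemma. ∎

**On Lemma (6).** The joint law of $\sigma^*$ and the tables is $e^{-s_aN}\mathbf 1[\sigma^*\text{ is an equilibrium}]\,\mathbb P_0$. This has two standard consequences [4]. Given the tables, $\sigma^*$ is uniform on the equilibria. Also, for every event $\mathcal E$ depending only on the tables,

$$
\mathbb P\big(\mathcal E,\ \hat Z\le t\,e^{s_aN}\big)\le t\,\mathbb P_0(\mathcal E). \tag{4}
$$

Taking for $\mathcal E$ the sure event proves the first bound. If $q>K\kappa$, then $\kappa=o_K(q)$, and the second and third bounds follow from the first and from (2).

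Suppose $q\le K\kappa$, and let $\mathcal E=\{|Y-\kappa N|\le\kappa N/K\}$. Given $\sigma^*$, we have $\mathbb Eb_{ij}=2^{-K}(1-p)\sigma_i^*\sigma_j^*$. So $Y$ has mean $(1-p)^2\kappa N$ and variance $O(N)$, and $\mathcal E$ holds w.h.p. Under $\mathbb P_0$ the mean of $Y$ is zero, so Lemma (5) and Markov's inequality give $\mathbb P_0(\mathcal E)\le e^{-(1/2-o_K(1))\kappa N}$. The second bound now follows from (4).

For the third bound, fix $\sigma^*$ and a far set $S$ for which (1) is positive. Condition on $\sigma^S$ being an equilibrium too. The entries stay independent, and at most two per table have nonzero mean. For $i\in\Gamma(S)$,

$$
\mathbb Eb_{ij}=2^{-K}(1-p)(\sigma_i^*\sigma_j^*+\sigma_i^S\sigma_j^S).
$$

Put $x_i=\sigma_i^*\sigma_i^S$. An edge with both ends in $\Gamma(S)$ contributes $2(1-p)^24^{-K}(1+x_ix_j)$ to $\mathbb EY$. The other edges form a fraction at most $24/K$ of all edges, and each contributes $O(4^{-K})$. By the eigenvalue bound, the average of $x_ix_j$ over the edges is at least $-2/\sqrt K$.

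Thus $\mathbb EY\ge(2-o_K(1))\kappa N$, uniformly in $S$. By Lemma (5), the conditional probability of $\mathcal E$ is at most

$$
e^{(1+1/K)\kappa N}\,\mathbb Ee^{-Y}\le e^{-(1/2-o_K(1))\kappa N}.
$$

Together with (2), this gives $\mathbb E[\hat Z_{\rm far}\mathbf 1_{\mathcal E}]\le e^{(s_a+\kappa/2+\eta)N}$. Markov's inequality yields the third bound.

The last two claims are first moment bounds, valid for every $q$. By (1) and (3),

$$
\mathbb E\hat Z_{\rm int}\le\sum_{S\text{ intermediate}}\rho^{\gamma(S)}\le(1+q)^{25N/26}e^{-\alpha N}.
$$

A far set gives an equilibrium with probability at most $\rho^N2^{12N/K}$, and at most $2^{N+1}e^{-\delta^2N/2}$ profiles have $|R|>\delta$. ∎

**On Lemma (7).** The hypothesis implies $q\ge0.19\kappa$, so that $\eta=o_K(q)$. It also implies $s_a+\kappa/2-\kappa\ln2\ge\delta s_a$. Put $c=\delta/100$. By Lemmas (4) and (6), w.h.p.

$$
\hat Z_{\rm near}+\hat Z_{\rm int}\le\tfrac12e^{-cqN}\hat Z. \tag{5}
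$$

*Step 1: most equilibria share few vanishing entries with $\sigma^*$.* Let $n(\sigma,\sigma')$ be the number of players with $\sigma_{\partial i}=\sigma'_{\partial i}$ and $a_i(\sigma_{\partial i})=0$. As in (1),

$$
\mathbb E\sum_{S\text{ far}}\mathbf 1[\sigma^S\text{ is an equilibrium}]\,K^{n(\sigma^*,\sigma^S)}=e^{s_aN}\Phi(A,B),
$$

now with $A=(1+(K-1)p)/\rho$ and $B=Kp/\rho$. Since $p/\rho\le\min\{1,4q\}$, we have

$$
A,B\le K+1,\qquad0\le A-1\le1+4Kq,\qquad0\le A+B-2\le10Kq.
$$

Lemma (3) gives $\Phi(A,B)\le3e^{(2\kappa+\eta)N}\le e^{11qN}$.

Set $m=\lceil13qN/\ln K\rceil$. The expected number of far equilibria with $n(\sigma^*,\cdot)>m$ is then at most $e^{(s_a-2q)N}$. By the first bound of Lemma (6), w.h.p. they number at most $e^{-qN}\hat Z$.

Call an equilibrium $\sigma$ *good* if at most $3qN$ players have $a_i(\sigma_{\partial i})=0$, and at most $e^{-cqN}\hat Z$ equilibria $\sigma'$ have $n(\sigma,\sigma')>m$. The number of vanishing planted entries is binomial with mean $pN\le2qN$. With (5), this shows that $\sigma^*$ is good w.h.p.

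*Step 2: positivity.* Fix the tables. Call two equilibria *compatible* if $\sigma_{\partial i}=\sigma'_{\partial i}$ implies $\sigma_i=\sigma'_i$ for every $i$. Thus $\sigma^S$ is compatible with $\sigma^*$ exactly when $\iota(S)=0$. Define

$$
g_i(\sigma,\sigma')=\sum_{\tau:\,a_i(\tau)=0}\big(\sigma_i\mathbf 1[\sigma_{\partial i}=\tau]\big)\big(\sigma'_i\mathbf 1[\sigma'_{\partial i}=\tau]\big),\qquad Q=\sum_{|T|\le m}\ \prod_{i\in T}g_i .
$$

Each $g_i$ is a positive semidefinite kernel, and so is every product of them. The empty product equals one. Hence every set $\mathcal S$ of equilibria satisfies

$$
\sum_{\sigma,\sigma'\in\mathcal S}Q(\sigma,\sigma')\ge|\mathcal S|^2. \tag{6}
$$

Exactly $n(\sigma,\sigma')$ of the $g_i$ are nonzero, and these equal $\pm1$. If $n\le m$, then $Q=\prod_i(1+g_i)\le2^m$. If in addition the two equilibria are incompatible, some player uses both strategies against the same neighborhood. That entry must vanish, so $g_i=-1$ and $Q=0$.

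If $n>m$ and $\sigma$ is good, then $n\le3qN$, and

$$
|Q|\le\sum_{j\le m}\binom nj\le(3eqN/m)^m=e^{o_K(q)N}\le e^{cqN}/N.
$$

Let $\mathcal S$ be the set of good equilibria that are compatible with fewer than $2^{-m}\hat Z/N$ equilibria. The last two paragraphs bound each row sum in (6) by $2\hat Z/N$. Therefore $|\mathcal S|\le2\hat Z/N$.

Since $\sigma^*$ is uniform on the equilibria, $\mathbb P(\sigma^*\in\mathcal S)\le2/N$. So w.h.p. $\sigma^*$ is good and lies outside $\mathcal S$. It is then compatible with at least $2^{-m}\hat Z/N=e^{-o_K(q)N}\hat Z$ equilibria. ∎

**On Theorem (1).** Use the coupling of Section III E. Every upper bound on a class of conditioned equilibria also holds in the hidden game. The lower bounds on equilibria with $\iota=0$, from Lemmas (4) and (7), are lower bounds on $Z$.

(a) Since $s\ge(\kappa+q)/2$, we have $\eta=o_K(s)$. Lemmas (4) and (6) give $Z\le3e^{(s+\eta)N}$. If $s_a\ge(\ln2-\frac12+\frac\delta2)\kappa$, then Lemma (6) and Lemma (7), applied with $\delta/2$, give $Z\ge e^{(s-\eta)N}$. Otherwise $q\le\kappa$ and $s\le(\ln2+\frac\delta2)\kappa$. Lemma (4) then gives $N^{-1}\ln Z\ge\kappa\ln2-\eta\ge(1-\delta)s$.

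(b) Here $q\le\kappa$, so $Z\ge2^{(1-o_K(1))\kappa N}$. By Lemma (6) there are no intermediate equilibria, and at most $e^{(\kappa\ln2-\delta\kappa+\eta)N}$ far ones.

A near equilibrium is specified by a set of flippable pieces. If it uses $j$ of the $F=(1+o_K(1))\kappa N$ flippable edges, then $|S|=2j+o_K(\kappa)N$. So $\big||S|-\kappa N\big|>\delta\kappa N$ forces $|j-F/2|>\delta\kappa N/3$. By Hoeffding's inequality, at most $2^{\kappa N}e^{-\delta^2\kappa N/6}$ sets of flippable pieces have this property. Both exceptional classes are exponentially smaller than $Z$.

(c) By (5) and Lemma (6), at most $(e^{-cqN}+e^{-\delta^2N/4})\hat Z$ equilibria have $|R|>\delta$. By Lemma (7), $Z\ge e^{-o_K(q)N}\hat Z$. The ratio is exponentially small for large $K$.

(d) When $s_a\le\kappa$, the bounds of Lemma (6) on intermediate equilibria, and on far equilibria with $|R|>\delta$, are smaller than one. By Lemma (4), the sizes of all flippable pieces add up to at most $3\kappa N$. ∎

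**On Theorem (2).** The unordered pairs $\{M_j(+1|\tau),M_j(-1|\tau)\}$ are independent of $\sigma^*$ and of the best responses. We may therefore assume that the algorithm sees only the tables at $\epsilon=0$. Given $\sigma^*$, these are independent, and table $j$ has density $1+\sigma_j^*a_j(\sigma^*_{\partial j})$ with respect to the uniform law.

For all but an expected fraction $o(1)$ of the players $i$, the ball of radius $\ell+1$ around $i$ is a tree. Root it at $i$, and let $j$ be a vertex with parent $k$. Let $P^d_{u,v}$ be the law of the tables in the first $d$ levels of the subtree of $j$, given $\sigma_j^*=u$ and $\sigma_k^*=v$. Put $\bar P^d_v=(P^d_{+,v}+P^d_{-,v})/2$, and define the total variation distances

$$
X_d=\max_v\|P^d_{+,v}-P^d_{-,v}\|_{TV},\qquad\bar X_d=\|\bar P^d_+-\bar P^d_-\|_{TV}.
$$

Both vanish at $d=0$.

Under $P^{d+1}_{u,v}$, the data in the subtrees of the $K-1$ children of $j$ are independent, each with law $\bar P^d_u$. Given these data, the hidden strategies of the children are independent. Their conditional means $\mu_w$ satisfy $\mathbb E\mu_w^2\le\mathbb E|\mu_w|\le X_d$.

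Let $\pi$ be the resulting conditional law of $\sigma^*_{\partial j}$. The table of $j$ then has density $1+u\sum_\tau\pi(\tau)a_j(\tau)$. By Cauchy–Schwarz, its distance from the uniform law is at most

$$
\frac12\Big(\sum_\tau\pi(\tau)^2\Big)^{1/2}=\frac12\prod_w\Big(\frac{1+\mu_w^2}2\Big)^{1/2}.
$$

Put $D_d=((1+X_d)/2)^{(K-1)/2}$. By Jensen's inequality, $P^{d+1}_{u,v}$ is within $D_d/2$ of the product of a uniform table and $K-1$ copies of $\bar P^d_u$. This product does not depend on $v$, so

$$
\bar X_{d+1}\le D_d,\qquad X_{d+1}\le D_d+(K-1)\bar X_d .
$$

For $K\ge22$ we have $(1+K2^{1-K/2})^{K-1}\le2$. Induction then gives $D_d,\bar X_d\le2^{1-K/2}$ and $X_d\le K2^{1-K/2}$ for every $d$.

The root has $K$ children. The same argument bounds the distance between the laws of the observed data given $\sigma_i^*=+1$ and given $\sigma_i^*=-1$ by $(K+1)2^{1-K/2}$. The success probability of any guess exceeds $1/2$ by at most half of this distance. ∎
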